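# Deterministic Parallel Minimum Spanning Forests: Linear Work in $n^\epsilon$ Time and $O(m\alpha(m,n))$ Work in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

Abstract. We show that the optimal deterministic bound for the minimum spanning forest problem can be attained in parallel. For every fixed $\epsilon>0$, we give a deterministic EREW PRAM algorithm that finds the minimum spanning forest of a simple graph with $m$ edges and $n$ vertices, none isolated, in $O(m)$ work and $O(n^\epsilon)$ time.

A second deterministic EREW algorithm takes polylogarithmic time and $O(m\alpha(m,n))$ work, where $\alpha$ is the inverse Ackermann function. We do not obtain linear work and polylogarithmic time together on the sparsest graphs.

Both algorithms take cross-linked adjacency arrays as input, use word arithmetic on indices, and only copy and compare edge weights. Both call the known linear-time sequential algorithm on small subgraphs.

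Key Words and Phrases: Graph algorithms, minimum spanning tree, parallel algorithms, optimal work

## 1. *Introduction*

The sequential complexity of the minimum spanning forest (MSF) problem is now known. For weights that may only be compared, Fredman and Tarjan [1987] obtained time $O(m\log^* n)$ and Chazelle [2000b] obtained $O(m\alpha(m,n))$. Pettie and Ramachandran [2002a] gave a deterministic algorithm whose running time is proportional to the decision-tree complexity $\mathcal T^*(m,n)$ of the problem. Khanna et al. [2026] proved that $\mathcal T^*(m,n)=O(m)$, so that algorithm takes linear time. Zadeh [2026] has since narrowed the constant in the number of comparisons.

It remains to ask how many of these $O(m)$ operations must be done one after another. Pettie and Ramachandran asked for a deterministic parallel algorithm that is optimal in work and time. They named two parts of their algorithm that resist parallelization: the procedure that grows contractible subgraphs, and the subroutine for dense graphs.

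With random bits, linear work and logarithmic time are possible [Cole et al. 1996; Pettie and Ramachandran 2002b]. Without them, Chong et al. [2001] achieved $O(\log n)$ time with $O(m\log n)$ work on the EREW PRAM. Chong et al. [2003] lowered the work to $O(m\sqrt{\log n})$, or $O(m\log\log n)$ with concurrent writes. Cole and Vishkin [1986] announced $O(m\log^{(3)}n)$ work in a strong concurrent-write model. For the unweighted problem of connectivity, they obtained $O(m\alpha(m,n))$ work [Cole and Vishkin 1991]. Anderson and Blelloch [2023] point to the lack of work-optimal deterministic algorithms for both problems.

In this article we give two deterministic, comparison-based EREW algorithms.

- The first takes $O(m)$ work and $O(n^\epsilon)$ time, for any fixed $\epsilon>0$ (Theorem 5.2). Thus the bound of Pettie and Ramachandran and of Khanna et al. extends from one processor to time $O(m/p)$ on any $p\le m/n^\epsilon$ processors.
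- The second takes $O(m\alpha(m,n))$ work and polylogarithmic time (Theorem 6.4). This brings the work for MSF down to the Cole–Vishkin bound for connectivity.

Both use the sequential theorem as a subroutine. Unlike that theorem, they need random access and word arithmetic.

Section 2 describes the model and the results we use. Section 3 shows how to discard edges once a few vertices have been identified with each other. Section 4 gives a linear-work algorithm for graphs of polylogarithmic density. Sections 5 and 6 give two ways of reaching that density, one for each theorem. Sections 7 and 8 discuss the origins of the techniques and what remains open.

## 2. *Preliminaries*

The input is a simple graph without isolated vertices. It is given by adjacency arrays in which the two entries of each edge point to one another. The weights $w(e)$ are distinct, ties being broken by index. Intermediate graphs may have parallel edges and isolated vertices. Each edge is oriented arbitrarily from a *tail* to a *head*. The orientation is for bookkeeping, and paths ignore it.

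We write $m$ and $n$ for the size of the graph at hand, $N$ for the number of input edges, and $\lambda=\lceil\log N\rceil$. Logarithms are binary. We assume that $N$ exceeds a suitable constant. A computation is *fast* if it takes $\lambda^{O(1)}$ time.

2.1. PARALLEL PRIMITIVES. Our machine is the exclusive-read, exclusive-write (EREW) PRAM with $\Theta(\log N)$-bit words and the usual arithmetic and bitwise operations, including multiplication. Weights can only be copied and compared. *Work* counts the operations of active processors. By compacting these after each step, a computation with work $W$ and time $\tau$ runs in $O(W/p+\tau\log N)$ time on $p$ processors.

Prefix sums, list ranking [Anderson and Miller 1991] and selection [Cole 1988] can be done fast with linear work. By Euler tours [Tarjan and Vishkin 1985], so can rooting a forest, computing subtree sizes, listing the vertices tree by tree, and contracting a given forest in a graph.

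Counting sort orders $p$ integers from a range of size $k$ stably, with $O(p+k)$ work and $O(k+\log p)$ time. We omit from work bounds any additive term, such as this $k$, that is at most the time bound of the step. The steps concerned run one after another, so these terms total $o(N)$.

A single processor can find the highest set bit of a word in constant time. It can also preprocess $O(\lambda)$ words in $O(\lambda^2)$ time so that the rank of any word among them is found in constant time [Fredman and Willard 1993].

2.2. BORŮVKA STEPS. In a *Borůvka step* [Borůvka 1926], every nonisolated vertex chooses its lightest edge. The chosen edges belong to the MSF. We contract them and drop loops and isolated vertices. A step is fast, takes $O(m+n)$ work, and at least halves $n$. Repeating it finds the MSF fast with $O((m+n)\lambda)$ work.

2.3. THE SEQUENTIAL ALGORITHM. The next theorem combines Pettie and Ramachandran [2002a, Theorem 5.8] with Khanna et al. [2026]. It appears in this form in Gholami et al. [2026, Lemma 3.3].

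THEOREM 2.1. *One processor can find the MSF of a multigraph deterministically in $O(m+n)$ time, using only comparisons on the weights.*

2.4. SOFT HEAP. A soft heap [Chazelle 2000a] gives each item a *current key*, which starts at the item's true key and never decreases. An item is *corrupted* if its key has been raised. We use insertions, and deletions of an item of least current key.

LEMMA 2.2 [Chazelle 2000a]. *For $0<\eta<1/2$, a sequence of such operations with $p$ insertions takes $O(p\log(1/\eta))$ time, including a final traversal of the heap. The heap never holds more than $\eta p$ corrupted items.*

2.5. ACKERMANN'S FUNCTION. Let $A_0(j)=j+1$, and let $A_t(j)$ be the result of applying $A_{t-1}$ to $j$ a total of $j+1$ times. These functions are monotone in $t$ and $j$, and $A_2(j)\ge2^{j+1}$ for $j\ge1$. Put
$$\alpha(m,n)=\min\{t\ge1: A_t(\lceil m/n\rceil)\ge\log n\}.$$
The other customary definitions differ from this one by $O(1)$. We have $\alpha(m,n)=O(\log^* n)$.

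## 3. *Key Lemmas on Root Sets*

For a set $Z$ of vertices, called *roots*, let $G/Z$ be the graph obtained by identifying all of $Z$. An edge $e$ is *$Z$-redundant* if its ends are joined in $G/Z$ by a possibly empty path of edges lighter than $e$. The edges that are not $Z$-redundant form $MSF(G/Z)$.

An edge stays redundant when roots are added, when edges are added, and when vertices are identified. In particular, we may look for redundant edges in a subgraph, or after splitting vertices into several copies.

Clearly $MSF(G/Z)\subseteq MSF(G)$. Viewed in $G$, each tree of $MSF(G/Z)$ either contains exactly one root or spans a component of $G$. Hence *contracting $MSF(G/Z)$ in $G$ leaves at most $|Z|$ nonisolated vertices*. Both of our algorithms compute $MSF(G/Z)$ for a small set $Z$ of their own choosing.

Call an edge $e$ *anchored* at its end $v$ if a path of edges lighter than $e$ joins $v$ to a root.

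LEMMA 3.1. *In any set of edges incident to $u$ and anchored at their other ends, all but the lightest are $Z$-redundant.*

PROOF. Let $f$ be the lightest and let $e$ be another. The edge $f$ and its anchoring path join $u$ to a root by edges lighter than $e$. The other end of $e$ is joined to a root by such edges too. □

The *core* of a tree chosen in a Borůvka step is a fixed end of its lightest edge.

LEMMA 3.2. *Let a Borůvka step on $G$ choose the forest $B$ and produce $G'$. Let $Z'\subseteq V(G')$, and let $Z$ consist of the corresponding cores. If $e\notin B$ becomes a loop or is $Z'$-redundant in $G'$, then $e$ is $Z$-redundant in $G$.*

PROOF. Following chosen edges from a vertex $x$, we meet decreasing weights until we reach the lightest edge of the tree. So $x$ is joined to its core by edges of $B$ that are no heavier than any edge at $x$.

Take a path of edges lighter than $e$ between the ends of $e$ in $G'/Z'$, empty if $e$ is a loop. Join both ends of $e$, and both ends of every path edge, to their cores. The added edges are no heavier than $e$ and differ from $e$. Together with the path, they connect the ends of $e$ in $G/Z$. □

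LEMMA 3.3. *Let $F$ be a forest in $G$ such that all other edges are $Z$-redundant, and let $k\ge1$. With $O(n)$ work and $k\lambda^{O(1)}$ time, we can add at most $2n/k$ roots to $Z$ and compute $F'=MSF(G/Z)$, so that each component of $F'-Z$ has at most $k$ vertices.*

PROOF. We use the tree separators of Gazit et al. [1988]. Root the trees of $F$, and let $g(v)$ be the size of the subtree of $v$ divided by $k$, rounded down. Add $v$ to $Z$ if $g(v)\ge1$ and $g(v)>g(c)$ for every child $c$. By induction, a subtree with $g(v)\ge1$ contains at most $2g(v)-1$ added vertices.

Consider a component of $F-Z$ with highest vertex $v$. If $g(v)=0$, it has fewer than $k$ vertices. Otherwise $v$ has an added descendant $z$ with $g(z)=g(v)$. The component avoids the subtree of $z$, so again it has fewer than $k$ vertices.

Now $MSF(G/Z)=MSF(F/Z)$. Drop the edges inside $Z$, and let every other vertex retain only its lightest edge into $Z$. Then $F/Z$ is a union of graphs of size $O(k)$ that share only the identified vertex. Solve each on one processor by Theorem 2.1. □

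A *filter* is a procedure that chooses roots and *keeps* some edges, so that all other edges are redundant for those roots. Suppose we apply a sequence of filters and Borůvka steps, each to the graph left by the last, and finally make every remaining vertex a root. Map all the roots back through their cores to a set $Z\subseteq V(G)$. By Lemma 3.2, every edge outside the forest of chosen Borůvka edges is $Z$-redundant in $G$. So Lemma 3.3 applies to that forest.

## 4. *The Dense Case*

In this section we find the MSF fast with $O(m+n\lambda^9)$ work. We would like to sort the edges leaving each vertex into buckets by weight, but cannot afford a binary search per edge. Instead we predict the bucket from a forest of edges seen earlier. Two comparisons check the prediction, and we show that it is seldom wrong.

Let $d=\lambda^9$. Split each vertex into tail copies with at most $d$ outgoing edges and head copies with at most $d$ incoming edges. The result is a bipartite graph with $\nu\le2n+2m/d$ vertices. With $O(\nu d)$ work we will discard all but $O(\nu\lambda^8)$ of its edges. No roots are used.

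4.1. BATCHES.

LEMMA 4.1. *Let each vertex $z$ of a bipartite multigraph have degree at most $\Delta_z$, where $\lambda^6\le\Delta_z\le\lambda^9$. We can divide the edges into $\lambda^6$ batches, each with $O(\Delta_z/\lambda^6)$ edges at every $z$. This is done fast with $O(\sum_z\Delta_z)$ work.*

PROOF. We first use $\lambda$ colors. A color is *full* at $z$ once $z$ has $\lceil3\Delta_z/\lambda\rceil\le4\Delta_z/\lambda$ edges of that color. At most $\lambda/3$ colors are full at a vertex, so every edge can take a color that is full at neither end. With counters and a bit mask at each vertex, this takes constant time.

Sort the edges by the pair of positions they occupy in the arrays of their two ends. Edges with the same pair form a matching and are colored together. There are at most $\lambda^{18}$ pairs.

Repeat within each color class, with $4\Delta_z/\lambda$ in place of $\Delta_z$, for six levels in all. Each vertex needs $O(\lambda^6)$ counters altogether. □

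4.2. RANKS. Given a forest $F$, let $C(v,\theta)$ be the set of vertices joined to $v$ by $F$-edges of weight at most $\theta$. These sets are the *clusters*. Any two are nested or disjoint. The *rank* of a cluster $C$ is $\lfloor\log|C|\rfloor$. Comparing sizes gives the following fact.

PROPERTY 4.2. *Two clusters of rank $j$ that lie inside a cluster of rank $j$ intersect.*

A *top* is a cluster that is maximal among those of its rank. Tops of equal rank are disjoint, so the sizes of all tops sum to $O(\nu\lambda)$.

Let $\rho_j(v)$ be the least $\theta$ for which $C(v,\theta)$ has rank at least $j$. For an edge $e$ with tail $v$ and head $u$, let $j(e)$ be the least rank of a cluster containing both, and put $\rho(e)=\rho_{j(e)}(v)$. If there is no such cluster, put $\rho(e)=\infty$.

LEMMA 4.3. *With $O(\nu\lambda^2)$ work we can, fast, give each vertex a one-word label and a private table. The table of the tail of $e$ and the label of its head yield $j(e)$ and $\rho(e)$ in constant time.*

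PROOF. The clusters form a binary forest under inclusion. To build it, split $F$ at its median weight. Recurse in parallel on the light half, and on the heavy half with the light edges contracted, omitting isolated vertices. Attach the trees of the first result at the leaves of the second. This takes $O(\nu\lambda)$ work.

Label the vertices in leaf order, so that clusters become intervals. For each $j$, prefix sums tell every $v$ its top of rank $j$, if it has one. They also give $\rho_j(v)$, the weight at which the largest cluster of rank below $j$ containing $v$ is merged. Finally, $j(e)$ is the least rank of a top containing both ends. It is determined by the position of the head's label among $O(\lambda)$ interval endpoints stored at the tail, which we find as in Section 2.1. □

4.3. THE SIFT PROCEDURE. Each tail has at most $\lambda^2$ *thresholds*. They divide the weights into intervals $(\tau,\tau']$, the first starting at $-\infty$ and the last including $\infty$. Each interval has a *bucket*. Figure 1 shows the procedure.

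```
Sift(batches)
    F := ∅
    For each batch in turn
        Build the tables of Lemma 4.3 for F
        For each edge e of the batch
            Let (τ,τ'] be the interval of e's tail that contains ρ(e)
            If w(e) > ρ(e) then e is tight
            Else if w(e) > τ then e is filed in the bucket of (τ,τ']
            Else e is missed
        For each head u and each j
            Among the batch's tight edges into u with j(e) = j,
            keep the lightest and discard the others
        Keep the missed edges
        F := MSF(F ∪ missed edges), using Borůvka steps
```

FIG. 1. The Sift procedure.

We run Sift twice. The first pass starts with no thresholds, and its batches come from Lemma 4.1 with $\Delta_z=d$. After each batch, every bucket with at least $2\lambda^7$ edges is split at its median, which becomes a threshold. A batch adds only $O(\lambda^3)$ edges to a bucket, so both halves have between $\lambda^7$ and $2\lambda^7$ edges. Thus a tail never has more than $\lambda^2$ buckets, and its splits cost $O(d)$ in total.

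The second pass treats the edges filed in the first, with the final thresholds held fixed. To form its batches, apply Lemma 4.1 to the bipartite graph between *buckets* and heads, with bounds $2\lambda^7$ and $d$. Each bucket then has $O(\lambda)$ edges in a batch. Edges that are filed a second time are kept.

In both passes, each vertex has at most $x=O(\lambda^3)$ edges in a batch.

LEMMA 4.4. *No edge discarded by Sift is in the MSF.*

PROOF. Let $e=(v,u)$ be discarded in favor of $e'=(v',u)$, and let $j=j(e)=j(e')$. Each of $C(v,\rho(e))$ and $C(v',\rho(e'))$ has rank $j$ and lies in a cluster of rank $j$ containing $u$. The clusters containing $u$ are nested, so the two intersect by Property 4.2. Since $\rho(e)<w(e)$ and $\rho(e')<w(e')<w(e)$, edges lighter than $e$ join $v$ to $v'$, and then to $u$. □

LEMMA 4.5. *A pass misses $O(\nu\lambda^8)$ edges.*

PROOF. Let $\Phi=\sum\log|C(v,\tau)|$, where the clusters are those of the current $F$. The sum is over all tails $v$ and all thresholds $\tau$ that $v$ has at the end of the pass. Replacing a graph by its MSF preserves connectivity below every weight. So no term of $\Phi$ ever decreases, and $0\le\Phi=O(\nu\lambda^3)$.

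Consider a batch with $M$ misses. A missed edge $e=(v,u)$ comes with a threshold $\tau$ of $v$ such that $w(e)\le\tau<\rho(e)$. Assign $e$ to the top $Y$ that contains $C(v,\tau)$ and has the same rank. Since $\tau<\rho(e)$, we have $u\notin Y$.

From the edges assigned to each $Y$ choose a maximal matching, of size $g_Y\le|Y|$. Then $\sum_Y g_Y\ge M/(2x)$. Write the matching for $Y$ as $(v_1,u_1),(v_2,u_2),\ldots$, with thresholds $\tau_1\le\tau_2\le\cdots$. By Property 4.2, $C(v_p,\tau_p)$ contains $v_1,\ldots,v_p$. When $F$ is updated, this cluster therefore gains the $p$ vertices $u_1,\ldots,u_p$. Its term in $\Phi$ grows by at least $\log(1+p/|Y|)\ge p/|Y|$.

Different tops involve different terms. By the Cauchy–Schwarz inequality, $\Phi$ grows by at least
$$\sum_Y\frac{g_Y^2}{2|Y|}\ \ge\ \frac{(\sum_Y g_Y)^2}{2\sum_Y|Y|}\ =\ \Omega\Big(\frac{M^2}{\nu\lambda^7}\Big).$$
Summing over batches gives $\sum M^2=O(\nu^2\lambda^{10})$. There are $\lambda^6$ batches, so $\sum M=O(\nu\lambda^8)$. □

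THEOREM 4.6. *The MSF of a multigraph with $m,n=O(N)$ can be found deterministically and fast with $O(m+n\lambda^9)$ work.*

PROOF. The two passes keep $O(\nu\lambda)$ tight edges per batch and $O(\nu\lambda^8)$ missed edges in all. Within a batch, $\rho(e)$ takes $O(\lambda)$ values on the edges leaving one tail. An edge is filed in the second pass only if the interval of its own bucket contains one of these values. Each bucket has $O(\lambda)$ edges in the batch, so $O(\nu\lambda^2)$ edges are filed per batch. Altogether $O(\nu\lambda^8)$ edges are kept. We undo the splitting and finish with Borůvka steps, at cost $O(\nu d+n\lambda)$.

A batch is handled by one processor per vertex, and the processors communicate through the edge records. Each tail first locates its $O(\lambda)$ values $\rho_j(v)$ among its thresholds, in $O(\lambda^3)$ time. Each edge then takes constant time. Updating $F$ costs $O((\nu+M)\lambda)$. The total over all batches is $O(\nu\lambda^9)=O(m+n\lambda^9)$. □

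## 5. *The Linear-Work Algorithm*

Fix $0<\epsilon\le1$, and put $\delta=\epsilon/3$, $T=\lceil N^\delta\rceil$ and $K=\lambda^9$.

5.1. THE SWEEP PROCEDURE. The Partition procedure of Pettie and Ramachandran grows one tree at a time with a soft heap, and stops when the tree becomes large or meets an earlier one. If many trees are grown together, they may stop one another while all are still small. We therefore let simultaneous searches *ignore* one another. The edges between them are left to a smaller subproblem.

The procedure is given in Figure 2. Its input $H$ has $\nu>T$ vertices and maximum degree at most 32. The soft heaps use a constant error rate $\eta$.

```
Sweep(H)
    Cut the vertex list into T blocks of at most ⌈ν/T⌉ vertices
    For phase i := 1 to T
        Each unclaimed vertex of block i is claimed by a new search,
            which inserts the vertex's edges into its own soft heap
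        Each search, in parallel, repeats until it stops
            If its heap is empty then stop
            Delete an edge (x,y) of least current key, inserted for x
            If y is unclaimed then
                Claim y and insert y's edges
                If the search has K vertices then make y a root and stop
            Else if y is from an earlier phase and (x,y) is unmarked
                then stop
        Mark the edges that are corrupted in the heaps of this phase
    The vertices claimed in each phase induce one piece
```

FIG. 2. The Sweep procedure.

Each iteration of the searches has 32 substeps. A search that reaches $y$ through the $p$th edge of $y$ inspects and claims $y$ in substep $p$. Accesses are then exclusive, and no vertex is claimed twice.

LEMMA 5.1. *Sweep takes $O(\nu)$ work and $T\lambda^{O(1)}$ time, and has the following properties.*

(a) *It makes at most $\nu/K$ roots and marks at most $2\eta|E(H)|$ edges.*

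(b) *Each piece has at most $K\lceil\nu/T\rceil$ vertices.*

(c) *Every unmarked edge between two pieces is anchored at the end that was claimed first.*

PROOF. Each edge is inserted once for each end. Each search claims at most $K$ vertices, and a search that makes a root claims exactly $K$. With Lemma 2.2 this gives the cost, (a) and (b).

We prove (c) by induction on the phase of the earlier end. Let $f$ be such an edge, and consider the search that claimed its earlier end. That search never deleted $f$, since the other end would then have been claimed in the same phase. So it did not stop with an empty heap.

List its vertices in the order claimed. If it stopped at a vertex of an earlier phase, append that vertex. Call the list $v_1,\ldots,v_s$. For $\ell\ge2$, let $g_\ell$ be the edge by which $v_\ell$ was reached, and let $c_\ell\ge w(g_\ell)$ be its current key when deleted.

We claim that $v_{\ell-1}$ and $v_\ell$ are joined by edges among $g_2,\ldots,g_\ell$ of weight at most $c_\ell$. Write $g_\ell=(v_p,v_\ell)$. This edge was in the heap when $g_{p+1},\ldots,g_{\ell-1}$ were deleted. Keys never decrease, so $c_{p+1},\ldots,c_{\ell-1}\le c_\ell$. The claim follows by induction on $\ell$.

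Let $v_i$ be the earlier end of $f$. Since $f$ is unmarked, it was in the heap with key $w(f)$ when $g_{i+1},\ldots,g_s$ were deleted. Thus $c_{i+1},\ldots,c_s\le w(f)$. As $f$ is none of the $g_\ell$, edges lighter than $f$ join $v_i$ to $v_s$. If $v_s$ was made a root by this search, we are done. Otherwise $i<s$, and $g_s$ is an unmarked edge into an earlier piece. It is lighter than $f$, and is anchored at $v_s$ by induction. □

5.2. THE ALGORITHM. Let $h=\lceil2/\delta\rceil$ and $\eta=1/(16h)$. Consider the following procedure.

1. Split the vertices into copies of degree at most 32. The resulting graph has $\nu\le n+m/16$ vertices. Regard it as one piece.
2. Repeat $h$ times: apply Sweep, in parallel, to every piece with more than $T$ vertices.
3. Find the MSF of each final piece on one processor by Theorem 2.1, and keep it.
4. Keep all marked edges. Assign each unmarked edge that was separated by a sweep to the end claimed later, and keep the lightest edge assigned to each vertex.

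By Lemmas 5.1(c) and 3.1, this is a filter. A sweep divides the size of a piece by at least $T/(2K)\ge\sqrt T$. Since $\nu=O(N)$ and $T^{h/2}\ge N$, the final pieces have at most $T$ vertices. So the filter takes $O(m+n)$ work and $T\lambda^{O(1)}$ time. It makes at most $h\nu/K$ roots, and the number of edges it keeps is at most
$$2\eta hm+2\nu\ \le\ m/4+2n.$$

Follow the filter by three Borůvka steps. This at least halves $m+8n$. Repeating until the graph is empty takes $O(\log N)$ iterations and $O(N)$ work, and makes $O(N/K)$ roots.

Now apply Lemma 3.3 with $k=K$, and contract the resulting forest in the input graph. At most $O(N/\lambda^9)$ nonisolated vertices remain, so Theorem 4.6 finishes with $O(N)$ work. The total time is $N^\delta\lambda^{O(1)}$, which is $O(n^\epsilon)$ because the input has $N\le n^2$. We have proved our first theorem.

THEOREM 5.2. *For every fixed $\epsilon>0$, the MSF of a graph given as in Section 2 can be computed deterministically on an EREW PRAM with $O(m)$ work and $O(n^\epsilon)$ time. The hidden constants depend on $\epsilon$.*

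## 6. *The Polylogarithmic-Time Algorithm*

In polylogarithmic time we cannot afford $N^\delta$ phases. We instead gather edges into teams, and let each team release a few of its lightest edges at a time. A recursive call on the graph of teams decides what happens next. Either the released edges lie in a small subgraph, which one processor solves, or the team can be merged into one of very few others. An edge is released only once, so each level of recursion adds only a constant to the work per edge.

6.1. PARAMETERS. Let $D(a)=2^{2^a}$, so that $D(a+1)=D(a)^2$. Fix a power of two $L\ge32$. An integer $a\ge1$ is *admissible* if
$$2^{a+31}L^2\le\sqrt{D(a)}.$$
Every integer above an admissible one is admissible. The least admissible integer $a_0$ satisfies $2^{a_0}=O(\log L)$.

A graph is *sorted* if the edges leaving each vertex are listed in order of weight.

PROPOSITION 6.1. *Let $0\le t\le L$, let $a$ be admissible, and let $a\le b\le A_t(a)+2$. Put $k=D(b+2t+1)$ and assume $k^{t+1}\le N$. Let $G$ have $m,n=O(N)$, and call $\mu=m+D(a)n$ its volume. There is a procedure Reduce$(G,t,a,b)$ that returns $Z$ and $F=MSF(G/Z)$ such that*

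(a) $|Z|\le\mu/D(b)$, *and*

(b) *each component of $F-Z$ has at most $D(b+1)$ vertices.*

*It takes $k^{O(t+1)}\lambda^{O(1)}$ time. Its work is $O((t+1)\mu)$ if $G$ is sorted, and $O((t+\log L)\mu)$ in general. The constants are absolute.*

We prove this by induction on $t$ in Sections 6.2–6.4. Write $d=D(a)$.

6.2. TEAMS AND ROUNDS. Cut the edges leaving each vertex into *lists* of at most $d$ edges. There are at most $m/d+n=\mu/d$ lists. Divide each list by weight into at most $L$ *bundles* of at most $d/L$ edges, with the lightest edges in the first bundle, and so on. This costs $O(\mu)$ if $G$ is sorted. Otherwise it costs $O(\mu\log L)$, by repeated median finding. There are $q\le L\mu/d$ bundles. The *key* of a bundle is its largest weight.

All bundles are initially *live*. The live bundles are divided among *teams*, and each team has a vertex called its *base*. We maintain the following invariant.

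(I) *The tail of each live bundle is joined in $G$ to the base of its team by edges of weight at most the bundle's key.*

Initially each list is a team, and its tail is the base. A *round* with parameter $x$ has five steps.

1. Dissolve every team with fewer than $x$ live bundles. Those bundles cease to be live, and their edges are kept.
2. Every other team $C$ *selects* its $x$ live bundles of least key, which cease to be live. Let $\theta_C$ be the largest of these keys. Among the teams that selected an edge with head $u$, the one with least $\theta_C$ is the *holder* of $u$.
3. Form a graph $H$ on the teams. The $i$th selected edge of $C$, with head $u$, gives an edge from $C$ to the holder of $u$, unless that holder is $C$. Its weight is the pair $(\theta_C,i)$, ordered lexicographically. Using one of the two rules below, declare some teams *local* and divide them into *groups*. Give every other team a *leader*.
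4. For each group, form a bipartite graph from its selected edges, with one vertex per bundle and one per head. Find its MSF on one processor by Theorem 2.1. Keep those edges and discard the rest.
5. Keep the selected edges of each nonlocal team. Unless the team is its own leader, it passes its live bundles to its leader and disappears.

Note that $H$ is sorted and has distinct weights. Let $H_C$ be the component of $C$ in the subgraph of $H$ formed by the edges whose weight has first coordinate at most $\theta_C$.

*Simple rule.* A team is local if no edge of $H$ leaves it, and each local team is a group by itself. From any other team, follow first outgoing edges. The value $\theta$ decreases along the way, so we reach a local team. That team is the leader.

*Recursive rule.* Call Reduce on $H$, obtaining $Z_H$ and $F_H$. A team $C$ is local if $H_C$ avoids $Z_H$. The local teams in one component of $F_H-Z_H$ form a group. The leader of any other team is the member of $Z_H$ in its tree of $F_H$.

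LEMMA 6.2. *Under either rule, a round preserves* (I), *and no head occurs in two groups.*

PROOF. We first show that the leader of a nonlocal team $C$ lies in $H_C$. Under the simple rule this is immediate. Under the recursive rule, $F_H$ has the same connectivity as $H/Z_H$ below every weight. So if $H_C$ meets $Z_H$, then $F_H$ has a path from $C$ to $Z_H$ whose weights have first coordinate at most $\theta_C$. This path ends at the leader.

An edge of $H$ from $C'$ to $C''$ means that both teams selected edges with a common head, and that $\theta_{C''}<\theta_{C'}$. By (I), their bases are joined in $G$ by edges of weight at most $\theta_{C'}$. Hence the base of $C$ is joined to the base of its leader by edges of weight at most $\theta_C$. The bundles that $C$ passes on have larger keys, so (I) is preserved.

Under the simple rule, a local team holds all of its heads, so no two groups share a head. Under the recursive rule, let $C$ be local. Then $H_C$ is spanned by edges of $F_H$ and avoids $Z_H$, so it lies in one component of $F_H-Z_H$. It also contains the holder of each head of $C$. Two local teams with a common head are therefore in the same group. □

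Apart from the recursive call, a round that selects $M$ edges takes $O(M+L\mu/d)$ work, as we now check. We store the live bundles in an array, team by team, so selection costs $O(q)$.

To gather the selected edges by head, cut the arrays of incoming edges in advance into at most $\mu/d$ blocks of length at most $d$. Sort the selected edges by their offset within a block. Go through the $d$ offsets in turn, appending each edge to a list for its block. No two edges use a block at once. Prefix sums then give the adjacency arrays of the bipartite graph between teams and heads, and the holders. Contracting each head into its holder gives $H$.

Leaders and groups are found by Euler tours of forests on the teams. Under the recursive rule, one processor traverses each component of $F_H-Z_H$ and decides which teams are local from their paths to $Z_H$. Finally, the graphs of step 4 are vertex-disjoint, so their processors do not interfere.

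6.3. THE FILTER. The rounds are arranged in *stages*. Stage $i$ begins with at most $\mu/s_i$ teams, where $s_1=d$. Put
$$R_i=2^{i-1}L,\qquad x_i=\frac{s_iL}{dR_i}.$$
The $s_i$ will be powers of two with $s_{i+1}\ge2s_i$, so $x_i$ is a positive integer.

The stage first splits the teams, retaining their bases, so that each has at most $x_iR_i$ bundles. This leaves at most $\mu/s_i+q/(x_iR_i)\le2\mu/s_i$ teams. All its rounds use the parameter $x_i$, so a team selects at most $s_i/R_i$ edges in a round. Empty teams are dropped when the stage ends.

A *simple stage* has $\sqrt d\,R_i$ rounds under the simple rule, and $s_{i+1}=\sqrt d\,s_i$.

A *recursive stage* starts with $s_i=D(y+1)$, where $a\le y<b$. Let $y'=\min\{A_{t-1}(y),b\}$. The stage has $R_i$ rounds under the recursive rule, each calling Reduce$(H,t-1,y,y'+2)$, and $s_{i+1}=D(y'+1)$. These calls satisfy the hypotheses of Proposition 6.1, with no larger value of $k$.

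We stop when $s_i=D(b+1)$.

- If $t=0$, all stages are simple. Here $D(b+1)\le d^{16}$, so 30 stages suffice.
- If $t\ge1$, two simple stages give $s_3=D(a+1)$, and all later stages are recursive. After $a+1$ of them we have $y\ge\min\{A_t(a),b\}$. After two more, $y=b$.

In either case there are at most $a+30$ stages. By admissibility,
$$\sum_iR_i\le\frac{\sqrt d}{2L},\qquad\text{so there are at most }\frac d{2L}\text{ rounds.}\tag{1}$$

At the end, make the bases of the remaining teams roots. In each list, keep the live bundle of least key. By (I), every edge in another live bundle of the list is anchored at its tail. Of all these anchored edges, keep the lightest into each head.

LEMMA 6.3. *This procedure is a filter. It makes at most $\mu/D(b+1)$ roots and keeps at most $10\mu/L$ edges. Its recursive calls have total volume at most $(1+1/L)\mu$. Apart from these calls and the forming of bundles, it does $O(\mu)$ work.*

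PROOF. An edge discarded in step 4 is redundant in a split subgraph of $G$. An edge discarded at the end is redundant by Lemma 3.1. So the procedure is a filter.

An edge is selected at most once, so the graphs $H$ have at most $m$ edges in all. In a recursive stage, $D(y)=\sqrt{s_i}$. By (1), the vertices of the graphs $H$ contribute a volume of at most
$$\sum_iR_i\sqrt{s_i}\,\frac{2\mu}{s_i}\ \le\ \frac{2\mu}{\sqrt d}\sum_iR_i\ \le\ \frac\mu L .$$
This proves the bound on volume.

Next we verify that stage $i$ ends with at most $\mu/s_{i+1}$ teams, which gives the bound on roots. A team that survives a simple stage has selected $\sqrt d\,R_ix_i$ bundles. So at most $q/(\sqrt d\,R_ix_i)\le\mu/s_{i+1}$ teams survive. In a recursive stage, a team that never belongs to $Z_H$ receives no bundles, and is gone or empty after $R_i$ rounds. By the induction hypothesis and the bound on volume, the sets $Z_H$ of the stage have total size at most
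$$2\mu/D(y'+2)\ \le\ \mu/s_{i+1}.$$

We now count kept edges. Steps 1 and 5 keep at most $s_i/R_i$ edges each time a team disappears or belongs to $Z_H$. This happens at most $3\mu/s_i$ times in stage $i$, for a total of at most $\sum_i3\mu/R_i\le6\mu/L$ edges. By Lemma 6.2, step 4 keeps at most one edge per selected bundle, plus $n$ per round. By (1), this totals at most $q+nd/(2L)\le2\mu/L$. The final step keeps at most $(\mu/d)(d/L)+n\le2\mu/L$ edges.

Finally, summing $O(M+L\mu/d)$ over at most $d/(2L)$ rounds gives $O(\mu)$ work. □

6.4. THE REDUCE PROCEDURE.

PROOF OF PROPOSITION 6.1. Reduce alternates the filter with $\log L$ Borůvka steps, each filter using the volume of its own input. One iteration multiplies the volume by at most $11/L\le1/2$. When the volume is at most $\mu/D(b+1)$, make all remaining vertices roots and apply Lemma 3.3 with parameter $D(b+1)$. This gives (b). It also gives (a), since the number of roots is at most
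$$\frac{2\mu+\mu+2n}{D(b+1)}\ \le\ \frac{5\mu}{D(b)^2}\ \le\ \frac{\mu}{D(b)}.$$

Let $W_t\mu$ bound the work on sorted graphs. The first iteration's Borůvka steps cost $O((\mu/L)\log L)=O(\mu)$. The later iterations have total volume at most $22\mu/L$. Their graphs need not be sorted, but forming their bundles also costs only $O((\mu/L)\log L)$. By Lemma 6.3, $W_0=O(1)$ and
$$W_t\le\Big(1+\frac{22}L\Big)\Big(1+\frac1L\Big)W_{t-1}+O(1).$$
Since $t\le L$, we get $W_t=O(t+1)$. If $G$ is not sorted, forming the first bundles adds $O(\mu\log L)$.

A weight at depth $\ell$ of the recursion is an input weight followed by $\ell$ integers, each at most $k$. These integers fit in $O(1)$ words because $k^t\le N$, so comparisons take constant time.

There are at most $\log k$ iterations, each with at most $k$ rounds. A group has at most $k$ teams, and so at most $k^2$ edges. A round therefore takes $k^{O(1)}\lambda^{O(1)}$ time plus at most one recursive call. The time bound follows. □

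6.5. THE ALGORITHM. We call Reduce twice. The first call has deep recursion but a very small target density, which keeps it fast. Here $m$ and $n$ refer to the input. Let
$$b_1=\lceil\log^{(4)}m\rceil,\qquad b_2=\lceil\log\log(\lambda^9)\rceil .$$

*Step 1.* Let $t=\alpha(m,n)+3$, and let $L$ be the least power of two that is at least $\max\{t,32\}$. Perform $2^{a_0}+1=O(\log L)$ Borůvka steps, leaving at most $n/(2D(a_0))$ vertices. Let $a$ be the largest integer with $D(a)\le D(a_0)\lceil m/n\rceil$. Then $a$ is admissible and $D(a+1)\ge\lceil m/n\rceil$. Since $\lceil m/n\rceil\le2m/n$, at most $m/D(a)$ vertices remain.

*Step 2.* If $a<b_1$, call Reduce with parameters $(t,a,b_1)$, contract its forest, and drop isolated vertices. The call is allowed because $A_3(a)\ge A_2(A_2(a))\ge D(a+1)$, and hence
$$A_t(a)\ \ge\ A_{t-3}(A_3(a))\ \ge\ A_{t-3}(\lceil m/n\rceil)\ \ge\ \log n\ \ge\ b_1 .$$
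The volume is at most $2m$, so the work is $O(m\alpha(m,n))$. Since $t=O(\log^* m)$,
$$k^{O(t)}=(\log\log m)^{2^{O(t)}}=(\log m)^{o(1)},$$
so $k^{t+1}\le N$ and the call is fast. Whether or not it is made, at most $2m/D(b_1)$ vertices remain.

*Step 3.* With $L=32$, call Reduce with parameters $(2,b_1,b_2)$ and contract its forest. For large $m$, the integer $b_1$ is admissible and $A_2(b_1)\ge2\log^{(3)}m\ge b_2\ge b_1$. The volume is at most $3m$ and $k=\lambda^{O(1)}$. So the call is fast and takes $O(m)$ work. It leaves at most $3m/\lambda^9$ nonisolated vertices.

*Step 4.* Apply Theorem 4.6, at a cost of $O(m)$ work.

This proves our second theorem.

THEOREM 6.4. *The MSF of a graph given as in Section 2 can be computed deterministically on an EREW PRAM with $O(m\alpha(m,n))$ work and $\log^{O(1)}n$ time.*

## 7. *Discussion*

Several of our ingredients come from earlier work. Growing trees of bounded size is due to Fredman and Tarjan [1987]. Doing so with a soft heap, and setting corrupted edges aside, is due to Chazelle [2000b] and Pettie and Ramachandran [2002a]. Lemma 5.1(c) is a rooted form of the latter authors' contraction argument. What Sweep adds is the treatment of simultaneous searches.

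Discarding edges with the help of an approximate forest is the method of Karger et al. [1995]. In Section 4, the bound on missed edges takes the place of their sampling lemma. Anchoring resembles the way Khanna et al. [2026] move the ends of an edge along lighter edges to selected vertices; see the account in Zadeh [2026]. Dividing the edges at a vertex into groups by weight goes back to Yao [1975]. An Ackermann recursion on small selections of edges underlies the connectivity algorithm of Cole and Vishkin [1991].

In Section 6 it matters that an edge need only be anchored at one end. Each edge then lies in one bundle and gives rise to at most one edge in the recursive calls of a filter. Placing it in a bundle at both ends would double the volume at every level.

## 8. *Conclusion*

We have shown that the MSF can be computed deterministically on an EREW PRAM with linear work in $O(n^\epsilon)$ time, for every fixed $\epsilon>0$, and with $O(m\alpha(m,n))$ work in polylogarithmic time. The second bound is linear whenever $A_t(\lceil m/n\rceil)\ge\log n$ for some fixed $t$.

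The question of Pettie and Ramachandran asks for linear work and logarithmic time at once, and we have not settled it. The exponent in our polylogarithmic time bound is large, and we have not tried to reduce it. Removing the factor $\alpha$ from Theorem 6.4 would also give a deterministic linear-work, polylogarithmic-time algorithm for connectivity, which seems the natural problem to study first.

REFERENCES

ANDERSON, D., AND BLELLOCH, G. E. 2023. Deterministic and work-efficient parallel batch-dynamic trees in low span. arXiv:2306.08786.

ANDERSON, R. J., AND MILLER, G. L. 1991. Deterministic parallel list ranking. *Algorithmica 6*, 859–868.

BORŮVKA, O. 1926. O jistém problému minimálním. *Práce Moravské Přírodovědecké Společnosti 3*, 37–58.

CHAZELLE, B. 2000a. The soft heap: An approximate priority queue with optimal error rate. *J. ACM 47*, 1012–1027.

CHAZELLE, B. 2000b. A minimum spanning tree algorithm with inverse-Ackermann type complexity. *J. ACM 47*, 1028–1047.

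CHONG, K. W., HAN, Y., IGARASHI, Y., AND LAM, T. W. 2003. Improving the efficiency of parallel minimum spanning tree algorithms. *Discrete Appl. Math. 126*, 33–54.

CHONG, K. W., HAN, Y., AND LAM, T. W. 2001. Concurrent threads and optimal parallel minimum spanning trees algorithm. *J. ACM 48*, 297–323.

COLE, R. 1988. An optimally efficient selection algorithm. *Inf. Process. Lett. 26*, 295–299.

COLE, R., KLEIN, P. N., AND TARJAN, R. E. 1996. Finding minimum spanning forests in logarithmic time and linear work using random sampling. In *Proceedings of SPAA*, 243–250.

COLE, R., AND VISHKIN, U. 1986. Approximate and exact parallel scheduling with applications to list, tree and graph problems. In *Proceedings of FOCS*, 478–491.

COLE, R., AND VISHKIN, U. 1991. Approximate parallel scheduling. II. Applications to logarithmic-time optimal parallel graph algorithms. *Inf. Comput. 92*, 1–47.

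FREDMAN, M. L., AND TARJAN, R. E. 1987. Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM 34*, 596–615.

FREDMAN, M. L., AND WILLARD, D. E. 1993. Surpassing the information theoretic bound with fusion trees. *J. Comput. Syst. Sci. 47*, 424–436.

GAZIT, H., MILLER, G. L., AND TENG, S.-H. 1988. Optimal tree contraction in the EREW model. In *Concurrent Computations*. Plenum, New York, 139–156.

GHOLAMI, I., HAJIAGHAYI, M., AND MITTAL, D. 2026. Linear minimum cut and near-linear single-source shortest paths. arXiv:2611.34911.

KARGER, D. R., KLEIN, P. N., AND TARJAN, R. E. 1995. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM 42*, 321–328.

KHANNA, S., PUTTERMAN, A., AND SONG, J. 2026. A deterministic linear time algorithm for minimum spanning tree.

PETTIE, S., AND RAMACHANDRAN, V. 2002a. An optimal minimum spanning tree algorithm. *J. ACM 49*, 16–34.

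PETTIE, S., AND RAMACHANDRAN, V. 2002b. A randomized time-work optimal parallel algorithm for finding a minimum spanning forest. *SIAM J. Comput. 31*, 1879–1895.

TARJAN, R. E., AND VISHKIN, U. 1985. An efficient parallel biconnectivity algorithm. *SIAM J. Comput. 14*, 862–874.

YAO, A. C. 1975. An $O(|E|\log\log|V|)$ algorithm for finding minimum spanning trees. *Inf. Process. Lett. 4*, 21–23.

ZADEH, R. B. 2026. Lowerbound for minimum spanning tree. arXiv:2611.40522.
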